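\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ca}{C_{\mathrm a}}
\newcommand{\Cm}{C_{\mathrm m}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sensing and Communication over Correlated Gaussian Fading: A Phase Transition for Real Band-Limited Channels and a Four-Bit Formula for Complex Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends a message over a stationary Gaussian fading channel and estimates the fading from an echo, under squared error. The encoder is open-loop with an average power constraint, and the receiver knows the fading. We ask how power should be arranged in time when the distortion must be close to its minimum. For real fading whose spectrum fills the band $[-b/2,b/2]$, we find the exact high-SNR pre-log when the relative excess distortion is $\mathrm{SNR}^{-s}$ and the echo SNR has a positive or infinite limit. The pre-log has a phase transition. For $3/8<b\le1/2$ and $0<s<8b-2$ it does not depend on $b$, and all codes attaining it alternate between strong and weak symbols at almost all positions. For circularly symmetric complex fading with any spectral density, we give a closed-form expression within four bits of the capacity-distortion function, at all SNRs and all distortions above the minimum. The results hold for both average and maximal distortion.
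\end{abstract}

\section{Introduction}
In integrated sensing and communication (ISAC), one waveform carries a message and probes the channel state. Over a fading channel, the quality of the probe depends only on the powers $|X_1|^2,\dots,|X_n|^2$ of the symbols. Constant power is best for sensing Gaussian fading, while communication needs the power to fluctuate. If the fading has memory, some fluctuations are almost invisible to the estimator, and the order of the powers in time becomes a design variable.

The capacity-distortion function with estimation at the transmitter was found for i.i.d.\ states in \cite{kobayashi,ahmadipour}. For Gaussian block models, the high-SNR rate at the sensing-optimal point was derived in \cite{xiong}, optimal input laws were studied in \cite{wang}, and long coherence times in \cite{crb}. A distortion gap of order $\mathrm{SNR}^{-s}$, which is the scaling used below, appears in the outage analysis of \cite{dmst}. For the memoryless complex Gaussian channel with a kurtosis constraint as the sensing cost, a simple scheme is within about $0.043$ bit of capacity \cite{yilmaz}.

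Less is known when the state is correlated across the whole codeword. Chen, Oechtering, Skoglund and Luo \cite{chen} gave information-spectrum formulas for arbitrary states under average and maximal distortion. Multi-letter formulas for channels with memory were also obtained in \cite{nikbakht,lindstrom}. These formulas leave an optimization over input processes. The fading example of \cite[Sec.~VI-B]{chen} is a real channel with ergodic fading known to the receiver. It is evaluated there with i.i.d.\ Gaussian inputs and a symbolwise estimator, so the spectrum of the fading does not enter.

In this paper we take that model with Gaussian fading, allow all open-loop codes and all estimators, and ask whether a good code must impose a pattern on its power. There are two natural designs. The first keeps every power near the mean and moves the fluctuations to frequencies that the estimator does not notice. The second uses equally spaced strong symbols, as in classical pilot design \cite{negi,ohno}, with very weak symbols between them. On a real channel the second design has an advantage: a tolerance $\epsilon$ on the power leaves an amplitude range of order $\epsilon$ near power one, but of order $\sqrt\epsilon$ near power zero.

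For real band-limited fading at high SNR we prove that one of these two designs always has the optimal pre-log. The periodic design is strictly better only with period two and only for bandwidths in $(3/8,1/2]$. Whenever it is strictly better, every pre-log-optimal code alternates. In the complex plane a power tolerance leaves the same area at every radius, and we prove that the first design is within a universal constant of optimal for every spectral density. To our knowledge, neither the pre-log tradeoff nor a constant-gap formula has previously appeared for stationary correlated fading.

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Section~\ref{sec:aux} states three lemmas used for both channels. Sections~\ref{sec:p1}--\ref{sec:p3} prove the theorems, and Section~\ref{sec:ex} contains examples.

\section{Models and Definitions}\label{sec:model}
\subsection{Notations}
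Logarithms are natural and $a^+=\max\{a,0\}$. An integral without limits is over $\mathbb R/\mathbb Z$. For a function $\phi$ on this circle, $\hat\phi(j)=\int\phi(\theta)e^{2\pi\mathrm ij\theta}d\theta$, and $T_n(\phi)$ is the $n\times n$ matrix with entries $\hat\phi(i-j)$. We write $\circ$ for the entrywise product and $\preceq$ for the semidefinite order. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_1$ the $\ell^1$ norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_*$ the nuclear norm. Szeg\H{o}'s theorem \cite{szego} states that $\frac1n\tr\varphi(T_n(\phi))\to\int\varphi(\phi)$ for bounded real $\phi$ and continuous $\varphi$.

\subsection{Models}
The receiver output and the echo are
\begin{align*}
Y_i=\sqrt\gamma\,S_iX_i+N_i,\qquad Z_i=\sqrt\rho\,S_iX_i+N_i',\qquad \gamma,\rho>0.
\end{align*}
The fading $\{S_i\}$ is a zero-mean stationary Gaussian process with spectral density $f$, where $\int f=1$. The noises are white Gaussian with unit variance. The fading, the two noises and the message are independent. In the \emph{real model} all variables are real. In the \emph{complex model} they are complex, and the Gaussian ones are circularly symmetric.

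\begin{definition}
A code of length $n$ has a message that is uniform on a set $\mathcal M_n$, and consists of:
\begin{itemize}
\item an encoder mapping the message to $X^n$, with $\E\|X^n\|^2\le n$;
\item a decoder mapping $(Y^n,S^n)$ to $\mathcal M_n$;
\item an estimator mapping the message and $Z^n$ to $\hat S^n$.
\end{itemize}
\end{definition}

\begin{definition}[Distortion criteria of \cite{chen}]
Consider codes with vanishing error probability and $\liminf_n\frac1n\log|\mathcal M_n|\ge R$. They achieve $(R,D)$ under average distortion if $\limsup_n\frac1n\E\|S^n-\hat S^n\|^2\le D$. They achieve it under maximal distortion if $\Pr\{\frac1n\|S^n-\hat S^n\|^2>D+\eta\}\to0$ for all $\eta>0$. The suprema of achievable rates are $\Ca(D)$ and $\Cm(D)$, respectively.
\end{definition}

The response of the Wiener filter, its error, and the normalized excess distortion are
\begin{align*}
g=\frac{\rho f}{1+\rho f},\qquad D_0=\frac1\rho\int g,\qquad \delta=\rho(D-D_0).
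\end{align*}
Constant-modulus inputs attain $D_0$, and Lemma~\ref{lem:conv} shows that no code does better. We also use the kernels
\begin{align*}
\tau(\theta)=\int g(t)g(t+\theta)\,dt,\qquad
w(\theta)=\int g(t)g(t+\theta)\,\frac{g(t)+g(t+\theta)}2\,dt .
\end{align*}
They are even and continuous, and they satisfy
\begin{align}\label{eq:kernels}
0\le w\le\tau\le\int g,\qquad \hat\tau(j)=|\hat g(j)|^2,\qquad \hat w(j)=\operatorname{Re}\Big(\overline{\widehat{g^2}(j)}\,\hat g(j)\Big).
\end{align}

\section{Main Results}\label{sec:main}
\subsection{Real Band-Limited Fading}
We say that $f$ has \emph{bandwidth} $b\in(0,1]$ if it is positive almost everywhere on $[-b/2,b/2]$ and zero elsewhere.

\begin{theorem}\label{th:real}
In the real model, let $f$ have bandwidth $b$ and fix $s>0$. Let $\gamma\to\infty$, let $\rho=\rho(\gamma)$ tend to a limit in $(0,\infty]$, and set $D=(1+\gamma^{-s})D_0$. Then $\Ca(D)$ and $\Cm(D)$ both equal $(\chi(b,s)+o(1))\frac12\log\gamma$, where
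\begin{align*}
\chi(b,s)=\begin{cases}
\frac12(1-s)^++\frac12\left(1-\frac s2\right), & \text{if } \frac38<b\le\frac12\text{ and } s<8b-2,\\[3pt]
1-\min\{2b,1\}\min\{s,1\}, & \text{otherwise.}
\end{cases}
\end{align*}
\end{theorem}

The assumption on $\rho$ covers both growing transmit power and vanishing receiver noise. The next theorem describes the optimal codes in the first case.

\begin{theorem}\label{th:alt}
In the setting of Theorem~\ref{th:real}, let $\frac38<b\le\frac12$ and $0<s<8b-2$. Fix $s'\in(0,s/2)$. Call a symbol weak if $X_i^2\le\gamma^{-s'}$, and strong otherwise. For each $\gamma$ take a sequence of codes achieving $(R_\gamma,D)$ under either criterion, with $R_\gamma/(\frac12\log\gamma)\to\chi(b,s)$. Then
\begin{align*}
\lim_{\gamma\to\infty}\ \liminf_{n\to\infty}\ \frac1n\sum_{i=1}^{n-1}\Pr\{\text{exactly one of $X_i,X_{i+1}$ is weak}\}=1 .
\end{align*}
\end{theorem}

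\begin{remark}
The channel and the constraints have no periodic structure, so the period two in Theorem~\ref{th:alt} is produced by optimality alone. For $s<1$ the strong symbols are not pure pilots: both kinds of symbols contribute to the pre-log of our scheme.
\end{remark}

\begin{remark}
The expression in \cite[Cor.~2]{chen} requires $D\ge\E[(1+\rho X^2)^{-1}]$ for a standard Gaussian $X$. This number is strictly larger than $(1+\rho)^{-1}\ge D_0$. Antipodal signaling already has a positive rate at every $D>D_0$. For Gaussian fading, that expression should therefore be read as an achievable rate.
\end{remark}

\subsection{Complex Fading}
\begin{theorem}\label{th:complex}
In the complex model, for every spectral density $f$, all $\gamma,\rho>0$ and every $D>D_0$,
\begin{align*}
F(D)-4\log2\le\Cm(D)\le\Ca(D)\le F(D)+4\log2,
\end{align*}
where
\begin{align*}
F(D)=\frac12\int\log\left(1+2\gamma+\gamma^2\frac{\delta}{\delta+w(\theta)}\right)d\theta .
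\end{align*}
\end{theorem}

\begin{remark}
The factor $\delta/(\delta+w(\theta))$ plays the role of the spectrum of the power fluctuations. If it equals one, then $F=\log(1+\gamma)$. If it is near zero, only about $\frac12\log(1+2\gamma)$ remains, which is carried by the phases. We have not optimized the constant.
\end{remark}

\section{Auxiliary Lemmas}\label{sec:aux}
Let $G=T_n(g)$. Since $0\le g<1$ and $g\not\equiv0$, we have $0\prec G\prec I$. For an input $x$ define
\begin{align*}
u_i=|x_i|^2-1,\quad \Delta=\diag(u),\quad \Sigma(x)=(G^{-1}+\Delta)^{-1},\quad B(x)=\tr\big(G\Delta\Sigma(x)\Delta G\big)\ge0 .
\end{align*}
With $A=G^{1/2}\Delta G^{1/2}$, the resolvent identity gives
\begin{align}\label{eq:expand}
\tr\Sigma(x)=\tr G(I+A)^{-1}=\tr G-\tr G^2\Delta+B(x).
\end{align}
The first two lemmas, proved in Appendix~\ref{app:coding}, connect these quantities with codes.

\begin{lemma}\label{lem:conv}
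We have $\Cm(D)\le\Ca(D)$. Codes achieving $(R,D)$ under either criterion satisfy $\E B(X^n)\le n\delta+o(n)$.
\end{lemma}

\begin{lemma}\label{lem:ach}
For each even $n$, let $X^n$ satisfy $\E\|X^n\|^2=n$ and $v_0\le|X_i|^2\le2$, where $v_0>0$ does not depend on $n$. If $\limsup_n\frac1n\E\tr\Sigma(X^n)<\rho D$, then $\Cm(D)\ge\liminf_n\frac1nI(X^n;Y^n|S^n)$.
\end{lemma}

The third lemma, proved in Appendix~\ref{app:shaped}, gives the rate of an input whose powers lie in $[\frac12,\frac32]$ and are spectrally shaped.

\begin{lemma}\label{lem:shaped}
Let $D>D_0$, $\omega=w/\delta$, $\gamma_0=\gamma\exp(\E\log|S_1|^2)$, and
\begin{align*}
\Theta_\beta=\frac12\int\log\frac{3\omega/2+\beta\gamma_0/6}{3\omega/2+2\pi},\qquad\beta=1,2 .
\end{align*}
Then $\Cm(D)\ge\Theta_1-\frac12$ in the real model, and $\Cm(D)\ge\Theta_2+\frac12\log\frac{8\gamma_0}{\pi e^2}$ in the complex model.
\end{lemma}

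\section{Proof of Theorem \ref{th:real}}\label{sec:p1}
Assume $\gamma>1$, and put
\begin{align*}
\epsilon=\gamma^{-s/2},\qquad \mu=\min\{2b,1\},\qquad k=\lfloor1/b\rfloor,\qquad \alpha=1/k\le\mu .
\end{align*}
Then $\delta=\epsilon^2\int g$. The set $\{\tau>0\}$ is $(-b,b)$ modulo one, and has measure $\mu$. Define
\begin{align*}
\chi_1=1-\mu\min\{s,1\},\qquad \chi_2=\alpha(1-s)^++(1-\alpha)(1-s/2)^+ .
\end{align*}
We first check that $\chi(b,s)=\max\{\chi_1,\chi_2\}$. If $k=1$, the two numbers are equal. If $k\ge3$, then $\mu\le2\alpha\le(1+\alpha)/2$. This gives $\chi_2\le\chi_1$ for $s\le1$, and hence for all $s$ by monotonicity. If $k=2$, direct comparison shows that $\chi_2>\chi_1$ exactly when $b>3/8$ and $s<8b-2$.

\subsection{Achievability}
\emph{Shaped input.} By \eqref{eq:kernels}, $\omega\le\gamma^s$ everywhere and $\omega=0$ outside a set of measure $\mu$. For large $\gamma$ the integrand of $\Theta_1$ decreases in $\omega$. Lemma~\ref{lem:shaped} therefore gives the pre-log $1-\mu+\mu(1-s)^+=\chi_1$.

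\emph{Alternating input.} It remains to achieve $\chi_2$ when $k=2$. Let the $X_i$ have independent uniform signs and powers
\begin{align*}
X_i^2=1+(1-\epsilon)(-1)^i+\xi_i,\qquad \xi_i\text{ i.i.d.\ uniform on }[-\epsilon/2,\epsilon/2].
\end{align*}
Split $A=A_0+A_1$ into its periodic and random parts. Since $b\le1/2$,
\begin{align*}
\frac1n\|A_0\|_F^2=\frac{(1-\epsilon)^2}n\sum_{i,j}(-1)^{i-j}\hat\tau(i-j)\longrightarrow(1-\epsilon)^2\tau(1/2)=0 .
\end{align*}
Also $I+A\succeq\frac\epsilon2I$ and $\|A_1\|\le\epsilon/2$. Deleting $A_0$ thus changes $\tr G(I+A)^{-1}$ by $o(n)$. Because $A_1$ and $-A_1$ have the same law,
\begin{align*}
\E\tr\Sigma(X^n)=\E\tr G(I-A_1^2)^{-1}+o(n)\le\frac{n\rho D_0}{1-\epsilon^2/4}+o(n).
\end{align*}
As $(1-\epsilon^2/4)^{-1}<1+\epsilon^2$, Lemma~\ref{lem:ach} applies.

The density of $X_i$ is $|x|/\epsilon$ on its support. Hence $e^{2h(X_i)}$ is at least $\epsilon^2/2$ for even $i$ and at least $2\epsilon/3$ for odd $i$. The symbols are independent, so the entropy power inequality gives
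\begin{align*}
I(X^n;Y^n|S^n)\ge\sum_i\frac12\E\log\Big(1+\frac{\gamma S_i^2e^{2h(X_i)}}{2\pi e}\Big).
\end{align*}
The resulting pre-log is $\frac12(1-s)^++\frac12(1-s/2)^+=\chi_2$.

\subsection{Converse}
We may assume $s\le2$, since $\chi$ is constant for $s\ge2$ and $\Ca$ is nondecreasing in $D$. We turn the distortion constraint into a linear constraint on the powers, and then count the inputs satisfying it one resolution at a time.

Fix $\kappa\ge3$, a positive integer $Q$, and a multiple $m$ of $k$. The letter $L$ denotes constants that may depend on these parameters but not on $n$ or $\gamma$. We write $o_\gamma(1)$ for a term that vanishes when $n\to\infty$ and then $\gamma\to\infty$.

\emph{Step 1: A linear constraint.} Let $T=T_n(\tau)=G\circ G$. Its entries are nonnegative and its column sums are at most one. The diagonal of $G\Delta G$ is $Tu$, so
\begin{align*}
\|Tu\|_1\le\|G\Delta G\|_*\le\|G\Delta\Sigma^{1/2}\|_F\,\|\Sigma^{-1/2}G\|_F\le\sqrt{B(x)\,(n+\|x\|^2)} .
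\end{align*}
Here we used $\|\Sigma^{-1/2}G\|_F^2=\tr G+\tr G^2\Delta$. By Lemma~\ref{lem:conv} and Markov's inequality, the codeword lies in
\begin{align*}
\mathcal X=\{x\in\mathbb R^n:\ \|x\|^2\le\kappa n,\ \|Tu\|_1\le2\kappa\epsilon n\}
\end{align*}
with probability at least $1-2/\kappa-o(1)$.

Let $\mathcal N(\mathcal X')$ be the least number of sets of diameter at most $3\sqrt{n/\gamma}$ that partition a set $\mathcal X'\subset\mathbb R^n$. If $\Pr\{X^n\in\mathcal X'\}$ does not tend to zero, then
\begin{align}\label{eq:fano}
R\le\limsup_n\frac1n\log\mathcal N(\mathcal X')+\frac12\log10 .
\end{align}
Indeed, along a subsequence the subcode in $\mathcal X'$ has rate $R$ and vanishing error probability. Given its part of the partition, $X^n$ is within squared distance $9n/\gamma$ of a known point. Hence $I(X^n;Y^n|S^n)\le\log\mathcal N(\mathcal X')+\frac n2\log10$ for the subcode, and Fano's inequality gives \eqref{eq:fano}.

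\emph{Step 2: Two properties of $T$.} Divide the integers into blocks $\{lm+1,\dots,lm+m\}$. Put $p=\lceil\mu m\rceil-1$, and call a set \emph{sparse} if it has at most $p$ points in every block. The following lemmas are proved in Appendix~\ref{app:fourier}. The first is an approximate form of the bounded-holes property of nonnegative measures with a spectral gap; see \cite{ghosh}.

\begin{lemma}\label{lem:holes}
There is $v_*>0$, depending only on $b$, such that uniformly over $x\in\mathcal X$ at most $o_\gamma(1)n$ indices $i$ satisfy $x_{i+1}^2,\dots,x_{i+k}^2\le v_*$.
\end{lemma}

\begin{lemma}\label{lem:rank}
There is $c>0$ such that $\|Tz\|\ge c\|z\|$ for all $n$, all large $\gamma$, and all $z\in\mathbb R^n$ with sparse support.
\end{lemma}

\emph{Step 3: Counting.} Put $\lambda=\gamma^{-1/(2Q)}$ and $d=\lfloor sQ/2\rfloor\le Q$, so that $\epsilon\le\lambda^{2d}$. The \emph{pattern} of $x$ is the increasing family
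\begin{align*}
\mathcal A_j=\{i:|x_i|>\lambda^j\},\qquad j=1,\dots,Q .
\end{align*}
There are at most $(Q+1)^n$ patterns. Fix one, and let $\mathcal X_{\mathcal A}$ be the set of points of $\mathcal X$ having it. Let $r_l$ be the size of a largest sparse subset of $\mathcal A_l$, with $r_l=0$ for $l\le0$. Put $l_j=\min\{j-2,\,2d-j\}$. We claim that
\begin{align}\label{eq:count}
\mathcal N(\mathcal X_{\mathcal A})\le L^n\prod_{j=1}^Q\lambda^{-(|\mathcal A_j|-r_{l_j})}.
\end{align}

First split $\mathcal X_{\mathcal A}$ into $L^n$ sets of diameter at most $3\sqrt n$. It then suffices to split any $\mathcal Y\subset\mathcal X_{\mathcal A}$ of diameter at most $3\lambda^{j-1}\sqrt n$ into $L^n\lambda^{-(|\mathcal A_j|-r_l)}$ sets of diameter at most $3\lambda^j\sqrt n$, where $l=l_j$.

Fix $y\in\mathcal Y$. For $x\in\mathcal Y$, let $z(x)$ agree with $x-y$ on $\mathcal A_j$ and vanish elsewhere. Define $\Phi z=T(y\circ z)$ on $\mathbb R^{\mathcal A_j}$. We have
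\begin{align*}
2y\circ(x-y)=(x\circ x-y\circ y)-(x-y)\circ(x-y),
\end{align*}
and $|x_i|,|y_i|\le\lambda^j$ outside $\mathcal A_j$. Since $x,y\in\mathcal X$ and $j+l=\min\{2j-2,2d\}$, it follows that
\begin{align}\label{eq:phi}
\|\Phi z(x)\|_1\le\Big(2\kappa\epsilon+\frac92\lambda^{2j-2}+2\lambda^{2j}\Big)n\le L\lambda^{j+l}n .
\end{align}
If $l\ge1$, Lemma~\ref{lem:rank} gives $\|\Phi z\|\ge c\lambda^l\|z\|$ for $z$ supported on a sparse subset of $\mathcal A_l$. Thus $\Phi$ has $r_l$ singular values that are at least $c\lambda^l$. Let $\Pi$ project onto the corresponding right singular vectors, with $\Pi=0$ if $l\le0$. Then $\|\Phi z\|\ge c\lambda^l\|\Pi z\|$ for every $z\in\mathbb R^{\mathcal A_j}$.

Give each $x\in\mathcal Y$ two labels. The first is the cube containing $\Phi z(x)$ in a grid of side $c\lambda^{j+l}$. By \eqref{eq:phi} it takes at most $L^n$ values, because an $\ell^1$ ball of radius $O(n)$ contains $e^{O(n)}$ integer points. The second is the cell containing $(I-\Pi)z(x)$ in a partition of the ball of radius $3\lambda^{j-1}\sqrt n$ in $\ker\Pi$ into cells of diameter at most $\lambda^j\sqrt n$. By the volume bound, $(13/\lambda)^{|\mathcal A_j|-r_l}$ cells suffice.

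Two points with the same labels differ by at most $\lambda^j\sqrt n$ in the range of $\Pi$, by at most $\lambda^j\sqrt n$ in $\ker\Pi$, and by at most $2\lambda^j\sqrt n$ outside $\mathcal A_j$. Their distance is at most $\sqrt6\,\lambda^j\sqrt n$. This proves \eqref{eq:count}.

\emph{Step 4: Optimizing the pattern.} Let $d'=(2d-Q)^+$. Define weights $\psi_j=1$ for $j\le d'$, $\psi_j=2$ for $d'<j\le d$, and $\psi_j=0$ for $j>d$. As $j$ increases, $l_j$ passes through $1,\dots,d-2$ and later through $d-2,\dots,d'+1$. Hence
\begin{align*}
\sum_jr_{l_j}\ge\sum_j\psi_jr_j-4n .
\end{align*}
For one block, let $\nu_j$ be the fraction of its sites in $\mathcal A_j$. The block contributes at least $m\min\{\nu_j,\mu\}-1$ to $r_j$. Therefore \eqref{eq:count} gives
\begin{align}\label{eq:psi}
\frac{\log\mathcal N(\mathcal X_{\mathcal A})}{\frac n2\log\gamma}\le\langle\Psi(\nu)\rangle+\frac4Q+\frac2m+o_\gamma(1),\qquad
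\Psi(\nu)=\frac1Q\sum_{j=1}^Q\big(\nu_j-\psi_j\min\{\nu_j,\mu\}\big),
\end{align}
where $\langle\cdot\rangle$ is the average over the complete blocks in $\{1,\dots,n\}$.

Call a block \emph{good} if $\nu_1\ge\alpha$. Any other block has $k$ consecutive sites outside $\mathcal A_1$. For large $\gamma$ we have $\lambda^2\le v_*$, so by Lemma~\ref{lem:holes} such blocks form a fraction $o_\gamma(1)$ of all blocks. On them we use $\Psi\le1$.

In a good block, $\alpha\le\nu_1\le\dots\le\nu_Q\le1$. So $\nu$ is a convex combination $\sum_{t=0}^Q\pi_t\nu^{(t)}$, where $\nu^{(t)}_j$ equals $\alpha$ for $j\le t$ and $1$ for $j>t$. The function $\Psi$ is convex, which gives
\begin{align}\label{eq:mix}
\Psi(\nu)\le\sum_t\pi_t\Psi_t,\qquad\Psi_t=\Psi(\nu^{(t)}).
\end{align}
Since $\alpha\le\mu$, we have $Q(\Psi_t-\Psi_{t-1})=\psi_t(\mu-\alpha)-(1-\alpha)$. Thus $t\mapsto\Psi_t$ is convex on $\{0,\dots,d\}$ and nonincreasing afterwards. Its maximum is one of
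\begin{align*}
\Psi_0=1-\mu\,\frac{2d-d'}Q=\chi_1+O(1/Q),\qquad
\Psi_d=1-\frac dQ-\alpha\,\frac{d-d'}Q=\chi_2+O(1/Q).
\end{align*}
Sum over the patterns and apply \eqref{eq:fano} to $\mathcal X$. Letting $\gamma\to\infty$ and then $Q,m\to\infty$ bounds the pre-log of $\Ca(D)$ by $\max\{\chi_1,\chi_2\}$. \hfill\qedsymbol

\section{Proof of Theorem \ref{th:alt}}\label{sec:p2}
We keep the notation of the converse. Now $k=2$, $\alpha=1/2$ and $\chi=\chi_2>\chi_1$. Put $j=\lceil s'Q\rceil$, so that $\mathcal A_j$ contains every strong position. Put $a=\frac12(1-2s'/s)(\chi_2-\chi_1)>0$. For large $Q$ we have $j<d$, and the convexity of $t\mapsto\Psi_t$ gives
\begin{align*}
\Psi_t\le\Psi_d-(1-j/d)(\Psi_d-\Psi_0)\le\Psi_d-a\qquad\text{for }t<j .
\end{align*}
In a good block $\sum_{t<j}\pi_t=2\nu_j-1$. Hence \eqref{eq:mix} gives $\Psi(\nu)\le\Psi_d-a(2\nu_j-1)$.

Fix $\eta>0$, and let $\mathcal X'$ consist of the points of $\mathcal X$ with at least $(\frac12+\eta)n$ strong symbols. By \eqref{eq:psi},
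\begin{align*}
\frac{\log\mathcal N(\mathcal X')}{\frac n2\log\gamma}\le\chi-2a\eta+O(1/Q)+\frac2m+o_\gamma(1).
\end{align*}
Choose $Q$ and $m$ so large that the right side is at most $\chi-a\eta+o_\gamma(1)$. For large $\gamma$, inequality \eqref{eq:fano} then fails for $R_\gamma$. It follows that $\Pr\{X^n\in\mathcal X'\}\to0$ as $n\to\infty$.

Take $x\in\mathcal X\setminus\mathcal X'$. By Lemma~\ref{lem:holes}, it has $o_\gamma(1)n$ adjacent weak pairs. The number of adjacent strong pairs minus the number of adjacent weak pairs is
\begin{align*}
\sum_{i<n}\big(\mathbf 1\{x_i\text{ strong}\}+\mathbf 1\{x_{i+1}\text{ strong}\}-1\big)\le2\eta n+1 .
\end{align*}
So the expected fraction of pairs that do not alternate is at most $2\eta+2/\kappa+o_\gamma(1)$. Let $\eta\to0$ and $\kappa\to\infty$. \hfill\qedsymbol

\section{Proof of Theorem \ref{th:complex}}\label{sec:p3}
\subsection{Achievability}
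If $\gamma\le15$, then $F(D)\le\log(1+\gamma)\le4\log2$ and there is nothing to prove. Let $\gamma>15$. Here $\gamma_0\ge0.56\gamma$, so $\gamma_0^2/3\ge0.09(1+\gamma)^2$ and $3\gamma_0/2\ge0.09(1+2\gamma)$. Therefore
\begin{align*}
\frac{8\gamma_0}{\pi e^2}\cdot\frac{3\omega/2+\gamma_0/3}{3\omega/2+2\pi}
\ge\frac{0.36}{\pi^2e^2}\cdot\frac{(1+2\gamma)\omega+(1+\gamma)^2}{1+\omega}
\ge2^{-8}\Big(1+2\gamma+\frac{\gamma^2}{1+\omega}\Big).
\end{align*}
Lemma~\ref{lem:shaped} gives $\Cm(D)\ge F(D)-4\log2$.

\subsection{Converse}
The difficulty is that $B$ grows only linearly in large powers, so it cannot be bounded below by one fixed quadratic form. We condition on the integer parts of the powers, which gives a random quadratic form, and then average it by a concavity argument.

For a Hermitian matrix $0\prec\Xi\preceq I$, a vector $z\in\mathbb R_+^n$ and a real matrix $M\succeq0$, define
\begin{align*}
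M(\Xi,z)=\operatorname{Re}\big[\overline{\Xi^2}\circ(\Xi^{-1}+\diag z)^{-1}\big],\qquad
\Omega(M)=(1+2\gamma)I+\gamma^2(I+2M/\delta)^{-1},
\end{align*}
and $\Lambda(M)=\log\det\Omega(M)$. By the Schur product theorem, $M(\Xi,z)$ is positive semidefinite and nonincreasing in $z$. The function $\Lambda$ is nonincreasing and is $(2/\delta)$-Lipschitz in the nuclear norm.

\begin{lemma}\label{lem:jensen}
If $K$ is a random vector in $\mathbb R_+^n$ with $\E\sum_iK_i\le n$, then $\E\Lambda(M(G,K))\le2nF(D)+o(n)$.
\end{lemma}
\begin{proof}
We first show that $z\mapsto\Lambda(M(\Xi,z))$ is concave. The underlying matrix concavity goes back to Ando \cite{ando}. Write $\overline{\Xi^2}$ as a sum of positive semidefinite matrices of rank one. This gives $2M(\Xi,z)/\delta=\sum_jE_jP_j^{-1}E_j^*$, where the $E_j$ do not depend on $z$ and each $P_j$ is $\Xi^{-1}+\diag z$ or its complex conjugate. For any vector $y$,
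\begin{align*}
y^*\big(I+2M(\Xi,z)/\delta\big)^{-1}y=\min\Big\{\|y_0\|^2+\sum_jy_j^*P_jy_j:\ y_0+\sum_jE_jy_j=y\Big\}.
\end{align*}
This is a minimum of affine functions of $z$. Thus $\Omega(M(\Xi,z))$ is matrix concave in $z$, and its log-determinant is concave.

Next we replace $G$ by a circulant matrix. Let $G_c$ be the circulant matrix having the same diagonal as $G$ in the Fourier basis. Then $0\prec G_c\preceq I$, and $G_c$ is the circulant matrix nearest to $G$ in Frobenius norm. Approximating $g$ in $L^2$ by trigonometric polynomials shows that $\|G-G_c\|_F=o(\sqrt n)$.

Fix $\ell>0$ and put $K_i'=\min\{K_i,\ell\}$. The matrix $(G^{-1}+\diag K')^{-1}-(G^{-1}+\diag K)^{-1}$ lies between $0$ and $I$ and has rank at most $\#\{i:K_i>\ell\}$. Since the diagonal entries of $G^2$ are at most one,
\begin{align*}
\E\|M(G,K')-M(G,K)\|_*\le n/\ell .
\end{align*}
For $\Sigma_i=(\Xi_i^{-1}+\diag z)^{-1}$ we have the identity
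\begin{align}\label{eq:resolvent}
\Sigma_1-\Sigma_2=(I-\Sigma_1\diag z)(\Xi_1-\Xi_2)(I-\diag z\;\Sigma_2).
\end{align}
With $z=K'$, $\Xi_1=G$ and $\Xi_2=G_c$, its outer factors have norm at most $1+\ell$. The entries of both factors in the definition of $M(\Xi,z)$ are at most one in modulus. Hence $\|M(G,K')-M(G_c,K')\|_F=o(\sqrt n)$ uniformly in $K'$, and
\begin{align*}
\E\Lambda(M(G,K))\le\E\Lambda(M(G_c,K'))+\frac{2n}{\delta\ell}+o(n).
\end{align*}

The function $\Lambda(M(G_c,z))$ is concave and invariant under cyclic shifts of $z$. By Jensen's inequality, the expectation on the right is at most its value at a constant vector with entries $\bar z\le1$. Since $(G_c^{-1}+\bar zI)^{-1}\succeq G_c/2$, that value is at most $\Lambda(M(G_c,0)/2)$.

Finally, $T_n(g^2)-G^2$ lies between $0$ and $I$ and has trace $o(n)$. Together with \eqref{eq:kernels}, this gives $\|M(G_c,0)-T_n(w)\|_F=o(\sqrt n)$. Szeg\H{o}'s theorem yields $\Lambda(T_n(w)/2)=2nF(D)+o(n)$. Let $\ell\to\infty$.
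\end{proof}

Now take codes achieving $(R,D)$. For a fixed input law, the mutual information of parallel Gaussian channels is a concave function of the vector of their SNRs \cite{payaro}. Removing the known phases of the $S_i$ and applying Jensen's inequality gives
\begin{align*}
I(X^n;Y^n|S^n)\le I(X^n;\sqrt\gamma X^n+N^n)\le h(U^n)-n,\qquad U_i=|\sqrt\gamma X_i+N_i|^2 .
\end{align*}
The second step uses $h(\sqrt\gamma X^n+N^n)\le h(U^n)+n\log\pi$.

Let $V_i=|X_i|^2$ and $K_i=\lfloor V_i\rfloor$. The $K_i$ are nonnegative integers with average mean at most one, so $H(K)\le2n\log2$. Given $X^n$, the $U_i$ are independent with mean $1+\gamma V_i$ and variance $1+2\gamma V_i$. Hence
\begin{align*}
\Gamma:=\Cov(U^n|K)=\gamma^2\Cov(V^n|K)+\diag\big(1+2\gamma\,\E[V_i|K]\big).
\end{align*}
Write $M=M(G,K)$. From $\Delta\preceq\diag K$ we get $\Sigma(X^n)\succeq(G^{-1}+\diag K)^{-1}$, and so $B(X^n)\ge u^{\mathsf T}Mu$. Lemma~\ref{lem:conv} then gives
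\begin{align*}
\E\tr\big(M\Cov(V^n|K)\big)\le n\delta+o(n).
\end{align*}
Also $\tr\Cov(V^n|K)\le n/4$. The matrix $\Omega(M)^{-1}$ is bounded above by $\gamma^{-2}(I+2M/\delta)$ and by $I/(1+2\gamma)$. Applying these two bounds to the two terms of $\Gamma$,
\begin{align*}
\E\tr\big(\Omega(M)^{-1}\Gamma\big)\le\frac n4+2n+n+o(n)=\frac{13}4n+o(n).
\end{align*}
The Gaussian entropy bound, the arithmetic-geometric mean inequality and Lemma~\ref{lem:jensen} now give
\begin{align*}
h(U^n|K)\le\frac12\E\log\det(2\pi e\Gamma)\le nF(D)+\frac n2\log\frac{13\pi e}2+o(n).
\end{align*}
Since $h(U^n)\le H(K)+h(U^n|K)$, Fano's inequality yields
\begin{align*}
R\le F(D)+2\log2+\frac12\log\frac{13\pi}{2e}<F(D)+4\log2 .
\end{align*}
This proves the theorem. \hfill\qedsymbol

\section{Examples}\label{sec:ex}
\subsection{Clarke Fading}
Clarke's spectrum $f(\theta)\propto(b^2/4-\theta^2)^{-1/2}$, $|\theta|<b/2$, has bandwidth $b$. Let the power grow, so that $\rho$ is proportional to $\gamma$, and take $D=(1+1/\gamma)D_0$. In the real model,
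\begin{align*}
\chi(b,1)=\begin{cases}1-2b,&0<b\le3/8,\\ 1/4,&3/8\le b\le1/2,\\ 0,&1/2<b\le1.\end{cases}
\end{align*}
On the middle interval faster fading costs no pre-log. Beyond $b=1/2$, samples taken at every second instant alias, and the pre-log jumps to zero.

In the complex model, Theorem~\ref{th:complex} and bounded convergence give $\Ca(D)/(\frac12\log\gamma)\to1+(1-2b)^+$. This limit is continuous and has no transition at $b=3/8$.

\subsection{Complex Gauss--Markov Fading}
Let $\hat f(j)=a^{|j|}$ with $\frac12\le a<1$. Let $P_r$ be the Poisson kernel, whose coefficients are $r^{|j|}$. Then $g=\rho D_0P_r$, where $r\in(0,1)$ solves $r+1/r=(1+a^2+\rho(1-a^2))/a$. From \eqref{eq:kernels},
\begin{align*}
w=(\rho D_0)^3\Big(P_q^2+\frac{2q}{1-q^2}P_q\Big),\qquad q=r^2 .
\end{align*}
Fix $\rho$ and write $D=(1+\varepsilon)D_0$. Both $1-r$ and $\rho D_0$ are of order $\sqrt{1-a}$. So $w(\theta)/\delta$ is of order $(1-a)/(\varepsilon(1-a+\theta^2))$ for $|\theta|\le\frac12$. As $\gamma\to\infty$,
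\begin{align*}
\log(1+\gamma)-F(D)\longrightarrow\frac12\int\log\Big(1+\frac w\delta\Big)=\frac12\log\Big(1+\frac{1-a}\varepsilon\Big)+O(1),
\end{align*}
with a constant depending only on $\rho$. The high-SNR rate loss therefore stays bounded exactly when the relative excess distortion is at least of order $1-a$.

\section{Conclusion}
For real band-limited Gaussian fading known to the receiver, we determined the pre-log of the open-loop capacity-distortion function near the minimum distortion, and found a range of bandwidths in which optimal codes must alternate. For complex Gaussian fading with any spectral density, we determined the function to within four bits at every distortion above the minimum. We have not treated real fading with other spectral supports, non-Gaussian fading, or encoders that adapt to the echo.

\appendices
\section{Proof of Lemmas \ref{lem:conv} and \ref{lem:ach}}\label{app:coding}
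Let $\mmse_n(x)$ be the least mean squared error per symbol when $x$ is sent. Put $\tilde G=(T_n(\rho f)^{-1}+I)^{-1}$. Gaussian conditioning gives
\begin{align*}
n\rho\,\mmse_n(x)=\tr(\tilde G^{-1}+\Delta)^{-1}.
\end{align*}
The matrix $\tilde G$ is the error covariance of $\sqrt\rho S^n$ given unit-power echoes at times $1,\dots,n$. The matrix $G$ is the error covariance given such echoes at all integer times. Hence $G\preceq\tilde G\preceq I$, and
\begin{align}\label{eq:genie}
n\rho\,\mmse_n(x)\ge\tr\Sigma(x).
\end{align}
The smoothing error from a growing window converges to the error from the whole line, so $\tr(\tilde G-G)=o(n)$.

\emph{Proof of Lemma~\ref{lem:conv}.} Under average distortion, $\limsup_n\E\mmse_n(X^n)\le D$ by definition. We show the same under maximal distortion.

Given the message and $Z^n$, the vector $S^n$ is Gaussian with covariance at most $T_n(f)$. By Anderson's inequality \cite{anderson}, a ball of given radius has the largest probability when it is centered at the conditional mean. The squared distance from $S^n$ to that mean has expectation $n\mmse_n(X^n)$. Its variance is at most $2\tr T_n(f)^2$, which is $o(n^2)$ because $\hat f(j)\to0$. Chebyshev's inequality and the maximal constraint thus force $\Pr\{\mmse_n(X^n)>D+\eta\}\to0$ for each $\eta>0$. Since $\mmse_n\le1$, we get $\limsup_n\E\mmse_n(X^n)\le D$. Using the conditional mean as the estimator shows that $\Cm(D)\le\Ca(D)$.

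Next, $(G^2)_{ii}\le\int g^2$ and $\tr G^2=n\int g^2-o(n)$. The power constraint therefore gives $\E\tr G^2\Delta\le o(n)$. Combining this with \eqref{eq:expand}, \eqref{eq:genie} and $\tr G=n\rho D_0$ gives $\E B(X^n)\le n\delta+o(n)$. \hfill\qedsymbol

\emph{Proof of Lemma~\ref{lem:ach}.} Both $(\tilde G^{-1}+\Delta)^{-1}$ and $\Sigma(x)$ have norm at most $1/v_0$. By \eqref{eq:resolvent} their traces differ by $o(n)$, uniformly in $x$. So $\E\mmse_n(X^n)<D$ for all large even $n$. Fix such an $n$ and multiply $X^n$ by a factor slightly below one. This makes the power constraint strict, and changes the distortion and the mutual information by arbitrarily little.

Draw codewords as concatenations of independent copies of $X^n$, and estimate each block by its conditional mean given the echo in that block. A Gaussian process with a spectral density is mixing, so the sequence of blocks of $(X,S,Y,Z)$ is stationary and ergodic. The conditional information density, the squared error and the energy are sums over blocks, and the ergodic theorem applies to each. Threshold decoding \cite{verduhan} then gives codes of any rate below $\frac1nI(X^n;Y^n|S^n)$ for which the probabilities of a decoding error, of distortion above $D$, and of power above one all vanish. Replace the codewords of power above one by zero. \hfill\qedsymbol

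\section{Proof of Lemma \ref{lem:shaped}}\label{app:shaped}
\emph{Input.} Put $W=\frac3{2\delta}T_n(w)$. Let $u$ have density $e^{-u^{\mathsf T}Wu/2}/\mathcal Z$ on the cube $[-\frac12,\frac12]^n$. Let $|X_i|^2=V_i=1+u_i$, with independent uniform signs or phases. By symmetry, $\E\|X^n\|^2=n$.

\emph{Distortion.} The field $ue^{-u^{\mathsf T}Wu/2}$ has nonnegative flux out of the cube, so the divergence theorem gives $\E[u^{\mathsf T}Wu]\le n$. Since $G^2\preceq T_n(g^2)$, equation \eqref{eq:kernels} gives
\begin{align*}
\tr GA^2=\tr(G^2\Delta G\Delta)\le u^{\mathsf T}T_n(w)u .
\end{align*}
The law of $A$ is symmetric and $\|A\|\le\frac12$. Hence
\begin{align*}
\E\tr\Sigma(X^n)=\E\tr G(I-A^2)^{-1}\le\tr G+\frac43\E\tr GA^2\le n\rho D_0+\frac89n\delta ,
\end{align*}
and Lemma~\ref{lem:ach} applies.

\emph{Rate.} Vaaler \cite{vaaler79} proved that every closed symmetric convex set $\mathcal K\subset\mathbb R^n$ satisfies $\operatorname{vol}(\mathcal K\cap[-\frac12,\frac12]^n)\ge\int_{\mathcal K}e^{-\pi\|u\|^2}du$. Applying this to the sublevel sets of $u^{\mathsf T}Wu$ gives
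\begin{align*}
\mathcal Z\ge(2\pi)^{n/2}\det(W+2\pi I)^{-1/2}.
\end{align*}
Let $\beta=1$ in the real model and $\beta=2$ in the complex model. Put $\gamma_i=\gamma|S_i|^2$. For $r\in\mathbb R_+^n$ define
\begin{align*}
J(r)=\E_V\exp\Big(-\frac\beta2\sum_i\big(r_i-\sqrt{\gamma_iV_i}\big)^2\Big).
\end{align*}
If $\hat v_i$ is the point of $[\frac12,\frac32]$ nearest to $r_i^2/\gamma_i$, then $(r_i-\sqrt{\gamma_iV_i})^2\ge\gamma_i(V_i-\hat v_i)^2/6$. Insert this and extend the integral from the cube to $\mathbb R^n$. The result is
\begin{align*}
J(r)^2\le\frac{\det(W+2\pi I)}{\det\big(W+\frac\beta6\diag(\gamma_i)\big)} .
\end{align*}
The denominator is a polynomial in the $\gamma_i$ with nonnegative coefficients, so its logarithm is convex in $(\log\gamma_i)_i$. Jensen's inequality and Szeg\H{o}'s theorem give
\begin{align}\label{eq:J}
-\E\log\sup_rJ(r)\ge n\Theta_\beta-o(n).
\end{align}

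In the real model, the density of $Y^n$ given $S^n$ is at most $(2\pi)^{-n/2}J(|y_1|,\dots,|y_n|)$. By \eqref{eq:J}, $I(X^n;Y^n|S^n)\ge n(\Theta_1-\frac12)-o(n)$.

In the complex model, the bound $1-\cos\phi\ge2\phi^2/\pi^2$ on $[-\pi,\pi]$ shows that
\begin{align*}
\frac1{2\pi}\int_{-\pi}^\pi e^{-|y-ae^{\mathrm i\phi}|^2}d\phi\le e^{-(|y|-a)^2}\sqrt{\frac\pi{16a|y|}},\qquad a>0 .
\end{align*}
The density of $Y^n$ given $S^n$ is therefore at most
\begin{align*}
\pi^{-n}J(|y_1|,\dots,|y_n|)\prod_i\Big(\frac{16}\pi|y_i|\sqrt{\gamma_i/2}\Big)^{-1/2}.
\end{align*}
Since $\log|\cdot|$ is subharmonic, $\E[\log|Y_i|\mid X^n,S^n]\ge\frac12\log(\gamma_i/2)$. Using \eqref{eq:J} and subtracting the noise entropy $n\log\pi e$, we get $I(X^n;Y^n|S^n)\ge n\big(\Theta_2+\frac12\log\frac{8\gamma_0}{\pi e^2}\big)-o(n)$. \hfill\qedsymbol

\section{Proof of Lemmas \ref{lem:holes} and \ref{lem:rank}}\label{app:fourier}
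As $\gamma\to\infty$, the function $g$ converges in $L^2$ to a function $g_\infty$ that is positive almost everywhere on $[-b/2,b/2]$. Hence $\hat\tau=|\hat g|^2$ converges in $\ell^1(\mathbb Z)$ to the coefficients of a continuous function $\tau_\infty$, which is positive on $(-b,b)$ modulo one. In particular $\tau\to\tau_\infty$ uniformly, and $\hat\tau(0)$ stays bounded away from zero.

\emph{Proof of Lemma~\ref{lem:holes}.} Extend $u$ by zero to $\mathbb Z$. Since $u_j\ge-1$, $\hat\tau\ge0$ and $\sum_j\hat\tau(j)\le1$, we have $|u_i|\le(1+|(Tu)_i|)/\hat\tau(0)$ for $1\le i\le n$. This controls the part of the convolution $\hat\tau*u$ outside $\{1,\dots,n\}$:
\begin{align*}
\|\hat\tau*u\|_1\le\Big(1+\frac1{\hat\tau(0)}\Big)\|Tu\|_1+\frac1{\hat\tau(0)}\sum_j\hat\tau(j)\min\{|j|,n\}=o_\gamma(1)n .
\end{align*}
As $\|u\|_1\le(1+\kappa)n$, we also get $\|\hat\tau_\infty*u\|_1=o_\gamma(1)n$.

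We now choose a real sequence $\sigma\in\ell^1(\mathbb Z)$ with three properties: $\sum_j\sigma_j=1$; $\sigma_j\le0$ for $j\notin\{1,\dots,k\}$; and the Fourier series of $\sigma$ is supported in a compact subset of $\{\tau_\infty>0\}$. If $k=1$, then $\tau_\infty$ has no zeros and the unit impulse at $1$ works. If $k\ge2$, choose $b'$ with $1/(k+1)<b'<b$. Selberg's minorant \cite{vaaler85} of the interval $(0,k+1)$ is a continuous function of order $O(x^{-2})$ that lies below the indicator of the interval. Its Fourier transform is supported in $[-b',b']$, and its integral is $k+1-1/b'>0$. By Poisson summation, its samples at the integers, divided by this integral, have the three properties.

Add to $\tau_\infty$ a smooth nonnegative function that vanishes on the support of the Fourier series of $\sigma$ and makes the sum positive everywhere. By Wiener's lemma, the reciprocal of the sum has an absolutely convergent Fourier series. Hence $\sigma=q*\hat\tau_\infty$ for some fixed $q\in\ell^1(\mathbb Z)$, and $\|\sigma*u\|_1=o_\gamma(1)n$.

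Put $v_*=1/(2\|\sigma\|_1)$. If $x_{i+1}^2,\dots,x_{i+k}^2\le v_*$, then
\begin{align*}
(\sigma*u)_{i+k+1}=\sum_j\sigma_j(1+u_{i+k+1-j})-1\le v_*\|\sigma\|_1-1=-\frac12 .
\end{align*}
This can happen for at most $2\|\sigma*u\|_1$ indices $i$. \hfill\qedsymbol

\emph{Proof of Lemma~\ref{lem:rank}.} We use the Beurling--Kahane theorem \cite{kahane,komornik}. Suppose $\mathcal J\subset\mathbb Z$ has upper uniform density $\lim_{N\to\infty}\max_a|\mathcal J\cap(a,a+N]|/N$ smaller than $\mu'$. Then there is $c'>0$ such that
\begin{align*}
\int_{-\mu'/2}^{\mu'/2}\Big|\sum_{j\in\mathcal J}z_je^{2\pi\mathrm ij\theta}\Big|^2d\theta\ge c'\sum_j|z_j|^2
\end{align*}
for all finitely supported $z$.

Choose $p/m<\mu'<\mu$. There are countably many finite sparse sets. Translate them by multiples of $m$ into disjoint groups of blocks, and let $\mathcal J$ be their union. Then $\mathcal J$ is sparse and has upper uniform density at most $p/m$. So one constant $c'$ serves all finite sparse sets. For large $\gamma$, we have $\tau\ge c''>0$ on $[-\mu'/2,\mu'/2]$. Therefore
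\begin{align*}
\|Tz\|\,\|z\|\ge z^{\mathsf T}Tz=\int\tau(\theta)\Big|\sum_jz_je^{2\pi\mathrm ij\theta}\Big|^2d\theta\ge c'c''\|z\|^2
\end{align*}
for every $z$ with sparse support. \hfill\qedsymbol

\end{document}
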